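# A CHERNOFF–SAVAGE THEOREM FOR DISPERSION IN REGULAR SYMMETRIC FAMILIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Measures of dispersion are compared by the standardized asymptotic variances of their estimators. Call a family of symmetric distributions regular if, after its members are suitably scaled, it is tight and its distribution functions are uniformly differentiable at the center, with derivatives bounded away from zero. The symmetric log-concave distributions, together with the t-distributions with at least one degree of freedom, form such a family. For each regular family we construct a weakly continuous measure of dispersion with breakdown point 1/2. Its efficiency relative to the standard deviation equals 1 at the normal and exceeds 1 at every other member of the family, and it grows at least linearly with the kurtosis. Under a Hölder condition of order $\beta\le2$ at the center, the gain is at least a constant times $\Delta^\gamma$, where $\Delta$ is an index of nonnormality and $\gamma$ is any prescribed number above $1+3/\beta$. In general no exponent below $1+3/\beta$ is possible.

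Key words and phrases. Dispersion, standard deviation, inadmissibility, asymptotic efficiency, robustness, Chernoff–Savage theorem, log-concave density, exponential tilting.

## 1. Measures of dispersion and their efficiency

Let the distribution $F$ of $X$ be symmetric about $\mu$, and let $F_*$ be the distribution function of $|X-\mu|$. Following Bickel and Lehmann (1976), referred to below as BL, we call a nonnegative functional $\tau$ a *measure of dispersion* if $\tau(aX+b)=|a|\tau(X)$ and if $\tau$ does not decrease when $|X-\mu|$ is made stochastically larger. It is *robust* if it is weakly continuous.

Until Section 8 we take $\mu=0$ as known. The estimator $\hat\tau$ is obtained by replacing $F_*$ with the empirical distribution of the $|X_i|$. If $\sqrt n(\log\hat\tau-\log\tau)$ tends in law to $N(0,V)$, then $V$ is the standardized variance, and the efficiency relative to the standard deviation (SD) is

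$$e(F)=\frac{\kappa(F)-1}{4V},\qquad \kappa(F)=\frac{EX^4}{(EX^2)^2}.\tag{1.1}$$

We put $\kappa=\infty$ when $EX^4=\infty$.

BL looked for a robust measure with $e$ bounded away from zero. They found that trimmed standard deviations fail on the Tukey models. The $p$th power deviations with $p<2$ have bounds below 1 and are not robust. Later proposals also give up some efficiency at the normal, for instance those of Rousseeuw and Croux (1993), and so does Gini's mean difference (Gerstenberger and Vogel (2015)). Minimum Hellinger distance estimators (Beran (1977)) are fully efficient at the normal, but that property says nothing about other distributions.

For location under symmetry much more is known. By the theorem of Chernoff and Savage (1958), normal scores procedures are as efficient as the mean at the normal and more efficient elsewhere. Paindaveine (2006) proved an analogue for the shape of an elliptical distribution. For scale the normal scores method has no such property (Klotz (1962), Raghavachari (1965)). We shall show that a theorem of the Chernoff–Savage type holds for dispersion nevertheless, and with a robust measure. Apart from tightness, the only condition concerns the center of the distribution.

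A family $\mathcal K$ of distributions symmetric about zero will be called *regular* if it is tight and there are numbers $a_F$ with $\inf a_F>0$ such that

$$\sup_{F\in\mathcal K}\,|F_*(x)/x-a_F|\to0\quad\text{as }x\downarrow0.\tag{1.2}$$

It is regular *of order* $\beta$ if this supremum is $O(x^\beta)$. Since (1.1) is scale invariant, each member may be rescaled before the conditions are checked.

**Theorem 1.** *Let $\mathcal K$ be regular. There is a robust measure of dispersion $\tau$, depending on $\mathcal K$ and with breakdown point $1/2$, such that $\hat\tau$ is asymptotically normal at every $F\in\mathcal K$ and*

*(i) $\tau(F)=SD(F)$ and $e(F)=1$ if $F$ is normal;*

*(ii) $e(F)>1$ for every nonnormal $F\in\mathcal K$;*

*(iii) $e(F)\ge c\,\kappa(F)$ on $\mathcal K$, for some $c>0$.*

The breakdown point refers to both explosion and implosion, with the center held fixed, at distributions with no atom at the center.

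To describe the size of the gain, consider the kurtosis of $F$ under Gaussian weights:

$$\kappa_t(F)=\frac{E(e^{-tX^2})\,E(X^4e^{-tX^2})}{[E(X^2e^{-tX^2})]^2},\qquad \Delta(F)=\sup_{t\ge1}|\kappa_t(F)-3|.$$

The index $\Delta$ vanishes only at normal distributions.

**Theorem 2.** *Let $0<\beta\le2$.*

*(i) If $\mathcal K$ is regular of order $\beta$ and $\gamma>1+3/\beta$, the measure of Theorem 1 can be chosen so that, for some $c>0$,*

$$e(F)\ge1+c\,\Delta(F)^\gamma\quad\text{for all }F\in\mathcal K.\tag{1.3}$$

*(ii) There is a family, regular of order $\beta$, on which (1.3) fails for all $c>0$ and $0<\gamma<1+3/\beta$. This holds for every measure of dispersion, robust or not, and every scale equivariant, asymptotically normal estimator of it.*

These are inadmissibility results. We have not evaluated the constants, and we make no claim about small samples.

The idea of the proof is as follows. The least favorable submodel for estimating the SD multiplies $dF$ by $e^{ux^2}$. As $u$ increases, the SD grows, while the curve $t\mapsto\kappa_t$ is merely translated. An integral of a function of $\kappa_t-3$ therefore carries information about scale that is nearly uncorrelated with the sample SD. Mixing in a small amount of it lowers the variance.

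## 2. Some regular families

**Corollary.** *There is a single robust measure satisfying (i)–(iii) of Theorem 1 for all symmetric densities $f$ for which $f^{-1/2}$ is convex. These include all symmetric log-concave densities and all t-densities with at least one degree of freedom.*

*Proof.* Scale $f$ so that $f(0)=1$, and put $h=f^{-1/2}$. Since $f$ decreases on $[0,\infty)$ and has integral $1/2$ there, $f(1)\le1/2$. By convexity, $h(x)\ge1+(\sqrt2-1)x$ for $x\ge1$, which gives tightness.

Write $h(1/4)=1+m/4$. Then $h(x)\ge1+mx$ for $x\ge1/4$, so $1/2\le1/4+1/m$ and $m\le4$. For $0\le x\le1/4$, convexity now gives $1\ge f(x)\ge(1+4x)^{-2}\ge1-8x$. The family is thus regular of order 1. □

Finite unions of regular families are regular. So are the mixtures of members of a regular family with scale factors in a fixed interval $[1,\lambda]$. One measure can therefore cover the distributions of the Corollary together with all those tabulated in BL. If the members of a family are scaled to have variance 1, tightness is automatic and only the condition at the center remains.

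## 3. The scale of a positive random variable

We shall work with $Y=X^2$. A *scale measure* $\sigma$ for distributions $G$ on $[0,\infty)$ satisfies $\sigma(aY)=a\sigma(Y)$ for $a>0$ and preserves stochastic order. Then $\tau(X)=\sigma(X^2)^{1/2}$ is a measure of dispersion. Its efficiency relative to the SD equals that of $\sigma$ relative to the mean. The standardized variance of the mean is $\nu^2=\operatorname{Var}Y/(EY)^2$, taken as $\infty$ if $EY^2=\infty$.

Fix $k>0$. Call a family $\mathcal G$ *$k$-regular* if it is tight and

$$\sup_{G\in\mathcal G}|G(y)/y^k-a_G|\to0\quad\text{as }y\downarrow0,\qquad\inf a_G>0.\tag{3.1}$$

It is *of order* $b\in(0,1]$ if the supremum is $O(y^b)$. Define

$$M_j(t)=t^kE[(tY)^je^{-tY}],\qquad q(t)=\frac{M_0M_2}{M_1^2}-\frac{k+1}k,\qquad\Delta=\sup_{t\ge1}|q(t)|.\tag{3.2}$$

Below, "gamma" always means gamma with shape $k$, and $\hat G$ is the empirical distribution.

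**Theorem 3.** *Let $\mathcal G$ be $k$-regular. There is a weakly continuous scale measure $\sigma$, defined for all distributions on $[0,\infty)$ and with breakdown point $1/2$, such that*

$$\sqrt n\,[\log\sigma(\hat G)-\log\sigma(G)]\to N(0,V(G))\quad\text{in law, for all }G\in\mathcal G.$$

*The variance $V$ is bounded on $\mathcal G$. If $G$ is gamma, then $\sigma(G)=EY$ and $V=\nu^2$. At every other $G\in\mathcal G$, $V<\nu^2$. If $\mathcal G$ is of order $b$ and $\gamma>1+(k+1)/b$, one can arrange that $V\le\nu^2-c\Delta^\gamma$ on $\mathcal G$ for some $c>0$.*

Theorems 1 and 2(i) are the case $k=1/2$, $b=\beta/2$. Indeed $e=\nu^2/V$ and $\kappa=1+\nu^2$, and $\nu$ is bounded away from zero by Lemma 3 below.

Throughout, $c$ and $C$ denote positive constants that do not depend on $G$, and $\bar G=1-G$. We adjoin a gamma distribution to $\mathcal G$. By (3.1), the $a_G$ are bounded, $G(y)\le Cy^k$ for all $y$, and there is a $y_*>0$ such that on $\mathcal G$

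$$G(y_*)\le\tfrac14,\qquad G(y_*/4)\ge c,\qquad G(y_*)-G(y_*/2)\ge c.\tag{3.3}$$

**Lemma 1.** *Fix $t_0>0$. Uniformly in $G\in\mathcal G$ and $t\ge t_0$, we have $c\le M_j(t)\le C$ for $j=0,\dots,3$, and $|q'(t)|\le C$. As $t\to\infty$, $q(t)\to0$ uniformly, at the rate $O(t^{-b})$ if $\mathcal G$ is of order $b$. Finally, $q$ vanishes on $[t_0,\infty)$ if and only if $G$ is gamma.*

*Proof.* Integration by parts gives

$$M_j(t)=-\int_0^\infty t^kG(z/t)\,(z^je^{-z})'\,dz.$$

This is bounded and tends uniformly to $a_Gk\,\Gamma(k+j)$, with error $O(t^{-b})$ in the case of order $b$. For $t$ in a compact interval, (3.3) supplies the lower bound. Write $\partial_jq$ for the partial derivative of the expression (3.2) with respect to $M_j$. Then

$$q'(t)=-t^{-1}\sum_{j=0}^2M_{j+1}\,\partial_jq,\tag{3.4}$$

which is bounded.

With $L(t)=Ee^{-tY}$, the equation $q=0$ reads $(-L/L')'=1/k$. Its solutions are $L(t)=C(t+u)^{-k}$. The last assertion follows from the uniqueness of Laplace transforms. □

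The last step is the familiar characterization of the gamma family by its variance function (Morris (1982)).

## 4. A robust substitute for the mean

Let $R=R(G)$ be the root of $E[Y/(Y+R)]=1/2$, with $R=0$ if $G(0)\ge1/2$. This M-functional is a weakly continuous scale measure with breakdown point $1/2$. The influence function of $\log R$ is

$$r(y)=\frac{y/(y+R)-1/2}{E[YR/(Y+R)^2]}.$$

Tightness and (3.3) show that on $\mathcal G$ we have $c\le R\le C$, and $|r|\le r_0$ for a constant $r_0$.

Let $A\ge1$ be a constant to be chosen, and put $\lambda=(AR)^3$. Define $S=0$ if $R=0$, and otherwise

$$S(G)=\min_\pi\left\{\int_0^\infty(1-\pi)\bar G\,dy+\lambda\int_0^\infty\left(\pi+\tfrac12\pi^2\right)y^{-3}\,dy\right\},\tag{4.1}$$

where $\pi$ ranges over nondecreasing functions from $(0,\infty)$ to $[0,1]$. A minimizer exists by Helly's theorem and Fatou's lemma, and it is unique almost everywhere by strict convexity.

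From now on $\pi$ denotes the minimizer, $B$ the second term in (4.1), and $\varphi(y)=\int_0^y(1-\pi)$. Thus $\varphi$ is concave, and $S=E\varphi(Y)+B$ is a softly Winsorized mean plus a penalty. We need three properties of $\pi$.

$$\text{If }\bar G(y)<\lambda y^{-3}\text{ for all }y<y_1,\text{ then }\pi=0\text{ on }(0,y_1).\tag{4.2}$$

$$\int_z^\infty(1-\pi)\bar G\,dy\le\lambda z^{-2}\quad\text{for all }z>0.\tag{4.3}$$

$$\text{If }\bar G(z)>18\lambda z^{-3},\text{ then }\pi=1\text{ on }(z/2,\infty).\tag{4.4}$$

For (4.2), replace $\pi$ by 0 on $(0,y_1)$; note that $y_1=AR$ is always allowed. For (4.3), replace $\pi$ by 1 beyond $z$, which adds at most $\lambda z^{-2}$ to the penalty. For (4.4), let $l=\int_{z/2}^z(1-\pi)$ and replace $\pi$ by 1 beyond $z/2$. The first term of (4.1) falls by at least $l\,\bar G(z)$. Since $1-\pi\le2l/z$ beyond $z$, the penalty rises by at most

$$2\lambda\int_{z/2}^\infty(1-\pi)y^{-3}\,dy\le18\lambda z^{-3}l.$$

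Hence $l=0$.

**Lemma 2.** *The functional $S$ is a weakly continuous scale measure, and $R/2\le S\le2AR$. If $G_1$ is stochastically larger than $G_0$ and $R_0>0$, then*

$$S_1-S_0\ge\frac12\int_0^\infty(1+y/R_1)^{-4}(\bar G_1-\bar G_0)\,dy.\tag{4.5}$$

*Proof.* Equivariance is clear. By (4.2), $S\ge E\min(Y,R)\ge R/2$. Using the indicator of $[AR,\infty)$ in (4.1) gives $S\le2AR$.

Restricting (4.1) to functions equal to 1 beyond $z$ changes the minimum by at most $\lambda z^{-2}$. The restricted minimum is continuous in $\lambda$ and is 1-Lipschitz in $G$ for the $L^1(0,z)$ norm. Hence $S$ is weakly continuous where $R>0$. Where $R=0$, continuity follows from $S\le2AR$.

For (4.5), scale so that $R_1=1$. The equations defining $R_0$ and $R_1$ give

$$\int\frac{\bar G_1-\bar G_0}{(1+y)^2}\,dy=E_0\left[\frac Y{Y+R_0}-\frac Y{Y+1}\right]\le1-R_0\le1-\frac{\lambda_0}{\lambda_1}.$$

Using $\pi_1$ as a competitor in the problem for $G_0$, we get

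$$S_1-S_0\ge\int\left[1-\pi_1(y)+\frac{B_1}{(1+y)^2}\right](\bar G_1-\bar G_0)\,dy.$$

Since $\pi_1$ is nondecreasing, $B_1\ge\pi_1(y)/(2y^2)$ for every $y$. The bracket is therefore at least $\frac12(1+y)^{-4}$. □

**Lemma 3.** *If $A$ is large enough, then for all $G\in\mathcal G$,*

$$\log S(\hat G)-\log S(G)=\frac1n\sum s(Y_i)+o_P(n^{-1/2}),\qquad s=\frac{\varphi-E\varphi+3Br}S,\tag{4.6}$$

*and there is a constant $v_0>0$ such that*

$$v_0\le Es^2\le C,\qquad Es^2\le\nu^2-\sqrt{v_0}\,B/S.\tag{4.7}$$

*At gamma distributions, $\pi=0$ and $S=EY$.*

*Proof.* The last assertion follows from (4.2). For the others, scale so that $R=1$. By (4.3),

$$E\varphi^2=2\int_0^\infty(1-\pi(z))\int_z^\infty(1-\pi)\bar G\,dy\,dz\le2\int_0^\infty\min(S,\lambda z^{-2})\,dz\le C.$$

As in Lemma 2, $Ss'(y)\ge\frac12(1+y)^{-4}$. Together with (3.3), this proves the first part of (4.7).

For the second part it suffices to show that

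$$\|s\|\le\nu-B/S,\tag{4.8}$$

where $\|\cdot\|$ is the $L^2(G)$ norm. We may assume $\nu<\infty$.

*Case 1: $\nu\ge3r_0+1$.* By concavity, $\varphi(y)/E\varphi-y/EY$ changes sign at most once, from plus to minus, and it has mean zero. Its product with the increasing function $\varphi(y)/E\varphi+y/EY$ therefore has nonpositive mean. This is the classical fact that $\varphi(Y)$ has coefficient of variation at most $\nu$. Hence

$$\|s\|\le(1-B/S)\nu+3r_0B/S\le\nu-B/S.$$

*Case 2: $\nu<3r_0+1$.* The Paley–Zygmund inequality gives

$$P(Y>\tfrac12EY)\ge\frac1{4(1+\nu^2)}.\tag{4.9}$$

By tightness, $EY$ and $EY^2$ are then at most a constant $C_1$ that does not depend on $A$. By Chebyshev's inequality and (4.2), $\pi=0$ below $y_1=A^3/C_1$.

Put $U=Y-\varphi(Y)$. Since $S\le EY$, we have $B\le EU$. Both $U$ and $\varphi$ are nondecreasing in $Y$, and $U=0$ for $Y\le y_1$. Therefore

$$\operatorname{Var}Y-\operatorname{Var}\varphi=\operatorname{Cov}(U,Y)+\operatorname{Cov}(U,\varphi)\ge(y_1-C_1)EU.$$

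Using $EY\le S+EU$, we obtain

$$S\|s\|\le(\operatorname{Var}\varphi)^{1/2}+3r_0B\le\nu S-\left[\frac{y_1-C_1}{2\sqrt{C_1}}-6r_0-1\right]EU.$$

For large $A$ the bracket is at least 1, and (4.8) follows.

It remains to prove (4.6). Let $O$ and $\hat O$ be the objective functions in (4.1) for $G$ and $\hat G$, with minimizers $\pi$ and $\hat\pi$. The usual expansion of the M-estimator $\hat R$ gives

$$\hat O(\pi)-O(\pi)=\frac Sn\sum s(Y_i)+o_P(n^{-1/2}).$$

By strong convexity, $O(\hat\pi)-O(\pi)\ge\frac\lambda2\int(\hat\pi-\pi)^2y^{-3}dy$. With $Z=|\hat G-G|+2|\hat\lambda-\lambda|y^{-3}$, it follows that

$$0\le\hat O(\pi)-\hat O(\hat\pi)\le\int_{\{\hat\pi\ne\pi\}}\min\left(Z,\frac{Z^2y^3}{2\lambda}\right)dy.\tag{4.10}$$

By (4.2), the range of integration lies in $(A/2,\infty)$ with probability tending to 1. Any bounded part of this interval contributes $O_P(1/n)$.

If $\bar G(z)>18\lambda z^{-3}$ for some $z$, the same holds for $\hat G$ and $\hat\lambda$ with probability tending to 1. The range is then bounded by (4.4). Otherwise $\bar G\le18\lambda y^{-3}$ everywhere, so $E|\hat G(y)-G(y)|\le Cn^{-1/2}y^{-3/2}$. The part of (4.10) beyond a large $z$ is then $n^{-1/2}z^{-1/2}O_P(1)$. In either case (4.10) is $o_P(n^{-1/2})$. □

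## 5. An index of departure from the gamma family

The measure $S$ is never worse than the mean on $\mathcal G$, but it equals the mean whenever the tails are light. Strict improvement will come from a second functional. Its construction, by integrating a discrepancy along the orbits of exponential tilting, is modeled on the construction of Lyapunov functions by Massera (1949).

Let $\mathcal G_1$ consist of the laws of $Y/S(G)$ for $G\in\mathcal G$. Since $c\le S\le C$ on $\mathcal G$, this family is again $k$-regular, and of the same order. Put $t_0=\inf_{\mathcal G}S$, $\zeta=\min(1/8,v_0/32)$, and

$$d(G,G')=\int_0^\infty e^{-t_0y/2}|G-G'|\,dy.$$

**Lemma 4.** *There is a bounded functional $D\ge0$, defined for all distributions on $[0,\infty)$, with the following properties.*

*(a) $D$ is Lipschitz for $d$. At every $G$,*

$$D(G')-D(G)=\int\xi\,d(G'-G)+o(d(G,G')),$$

*where $\xi=\xi_G$ is continuously differentiable and $|\xi(y)|+|\xi'(y)|\le Ce^{-t_0y/2}$.*

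*(b) For each $G\in\mathcal G_1$ there is a number $W\ge0$ such that*

$$E\xi=0,\qquad E[Y\xi]\ge-2\zeta W,\qquad E[Y\xi']\le-W/2,\qquad E\xi^2\le CW.\tag{5.1}$$

*If $G$ is gamma, then $D$, $\xi$ and $W$ vanish. Otherwise $W>0$.*

*(c) If $\mathcal G$ is of order $b$ and $\gamma>1+(k+1)/b$, one can arrange that $W\ge c\sup_{t\ge t_0}|q(t)|^\gamma$ on $\mathcal G_1$.*

*Proof.* Let $\omega(t)$ be the supremum of $|q(t')|$ over $t'\ge t$ and $G\in\mathcal G_1$. By Lemma 1 it is bounded on $[t_0,\infty)$ and tends to zero. Choose an even $C^1$ function $\rho$, strictly increasing on $[0,\infty)$, with $\rho(0)=0$ and

$$\int_{t_0}^\infty\rho(\omega(t))\,dt\le1.$$

For example, if $l(z)$ is the length of $\{t\ge t_0:\omega(t)>z\}$, one may take $\rho'(z)=c\int_0^z(1+l)^{-1}$ for $z\ge0$. For $i\ge1$, choose $T_i\ge\max(1,t_0)$ with

$$\int_{T_i}^\infty\rho(\omega(t))\,dt\le\zeta2^{-i}.\tag{5.2}$$

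We use three smooth functions:

- $Q$ has compact support in $\mathbb R^3$. It agrees with the expression for $q$ in (3.2) on a neighborhood of the values taken by $M(t)=(M_0,M_1,M_2)$ for $t\ge t_0$ and $G\in\mathcal G_1$. Lemma 1 makes this possible.
- $\chi$ is nonincreasing, equals 1 on $[0,1]$ and 0 on $[2,\infty)$, and has $|\chi'|\le2$.
- $H$ has $H(0)=0$ and $0\le H'\le1$, with $H'=1$ on $[2,6]$ and $H'=0$ outside $[1,8]$.

For arbitrary $G$ put

$$I_i(G)=\int_{t_0}^\infty\rho(Q(M(t)))\,\chi(t/T_i)\,dt.$$

Let $K_i\ge1$ be an upper bound for $2^i\int_{t_0}^\infty|\rho'(Q(M(t)))|\,\chi(t/T_i)\,dt$ over all $G$ with $2^iI_i\le8$. Define

$$w_i=\frac{i^{-2}}{\max(K_iT_i^{k+1},\,K_i^2T_i^k)},\qquad D=\sum_iw_iH(2^iI_i),\qquad W=\sum_iw_iH'(2^iI_i).\tag{5.3}$$

*Part (a).* The vector $M(t)$ is linear in $G$, and it is Lipschitz for $d$ uniformly in $t_0\le t\le2T_i$. So $I_i$ is differentiable in the stated sense, with derivative

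$$\xi_i(y)=\int_{t_0}^\infty\rho'(Q)\,\psi_t(y)\,\chi(t/T_i)\,dt,\qquad\psi_t(y)=\sum_{j=0}^2(\partial_jQ)\,t^k(ty)^je^{-ty}.$$

Since $|\psi_t'(y)|\le Ct^{k+1}e^{-ty/2}$, we have at every $G$

$$w_i2^iH'(2^iI_i)\,|\xi_i'(y)|\le Ci^{-2}e^{-t_0y/2}.$$

Integrating along line segments between distributions shows that the $i$th term of $D$ has Lipschitz constant at most $Ci^{-2}$. The series may therefore be differentiated term by term, and $\xi=\sum w_i2^iH'(2^iI_i)\xi_i$. The bound on $|\xi|$ follows because $\xi_i(\infty)=0$.

*Part (b).* On $\mathcal G_1$ we have $Q=q$. The expression (3.2) satisfies $\sum M_j\partial_jq=\sum jM_j\partial_jq=0$. Together with (3.4), this gives

$$E\psi_t=0,\qquad E[Y\psi_t]=-q'(t),\qquad E[Y\psi_t']=tq'(t).$$

Hence $E\xi_i=0$. Integrating by parts in $t$ and using (5.2), we get

$$E[Y\xi_i]=\rho(q(t_0))+\int\rho(q)\,T_i^{-1}\chi'(t/T_i)\,dt\ge-2\zeta2^{-i},$$

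$$E[Y\xi_i']=-t_0\rho(q(t_0))-I_i-\int\rho(q)\,(t/T_i)\chi'(t/T_i)\,dt\le-I_i+4\zeta2^{-i}.$$

Only terms with $2^iI_i\ge1$ contribute to $\xi$, so the first three relations in (5.1) follow.

Next, $E\psi_t^2\le Ct^kM_0(t)\le Ct^k$. By the inequalities of Minkowski and Cauchy–Schwarz,

$$E\xi^2\le C\Big(\sum w_iH'(2^iI_i)K_iT_i^{k/2}\Big)^2\le CW\sum w_iK_i^2T_i^k\le CW.$$

Let $I=\int_{t_0}^\infty\rho(q)\,dt$, so that $I\le1$. If $G$ is gamma, every $I_i$ is zero, and so are $D$, $\xi$ and $W$. Otherwise $I>0$ by Lemma 1, and there is an $i$ with $3\le2^iI<6$. By (5.2), $2\le2^iI_i\le6$ for this $i$, so that

$$W\ge w_i>0.\tag{5.4}$$

*Part (c).* Now $\omega(t)\le Ct^{-b}$. Take $\rho(z)=cz^N$ with $N$ even and $Nb>1$, and take $T_i=C2^{i/(Nb-1)}$. By Hölder's inequality we may take $K_i=C(2^iT_i)^{1/N}$, which is a constant multiple of $T_i^b$. Since $b\le1$,

$$w_i\ge c\,i^{-2}\,2^{-i(b+k+1)/(Nb-1)}.$$

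Because $q'$ is bounded, $I\ge c\sup_{t\ge t_0}|q|^{N+1}$. For the index in (5.4), $2^{-i}\ge I/6$. Finally,

$$\frac{(N+1)(b+k+1)}{Nb-1}\to1+\frac{k+1}b\quad\text{as }N\to\infty.$$

Choosing $N$ so that this exponent is strictly below $\gamma$ absorbs the factor $i^{-2}$ and proves (c). □

## 6. The improved measure

Let $G^S$ denote the law of $Y/S(G)$. For a small constant $\eta>0$, define

$$\sigma(G)=S(G)\exp\{-\eta D(G^S)\},\tag{6.1}$$

with $\sigma=0$ when $S=0$.

*Proof of Theorem 3.* The functional $\sigma$ is scale equivariant and weakly continuous. It lies between two constant multiples of $R$, so its breakdown point is $1/2$.

To see that it preserves order, let $G_1$ be stochastically larger than $G_0$. We may assume $0<S_0\le S_1=1$. If $S_0\le1/2$, it is enough that $\eta\sup D\le\log2$. Otherwise, (4.5) gives $d(G_0,G_1)\le C(1-S_0)$. Also $d(G_0,G_0^S)\le C(1-S_0)$, because $ye^{-t_0y/2}$ is bounded. By Lemma 4(a),

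$$\log\sigma(G_1)-\log\sigma(G_0)\ge(1-C\eta)(1-S_0),$$

which is nonnegative for small $\eta$. Thus $\sigma$ is a scale measure.

By equivariance it remains to consider $G\in\mathcal G_1$, where $S=1$. Write $\hat S=S(\hat G)$. The empirical distribution of the $Y_i/\hat S$ is at $d$-distance $O_P(n^{-1/2})$ from $G$. Moreover,

$$\frac1n\sum\xi(Y_i/\hat S)=\frac1n\sum\xi(Y_i)+\theta\log\hat S+o_P(n^{-1/2}),\qquad\theta=-E[Y\xi'].$$

By Lemmas 3 and 4(a), $\log\sigma(\hat G)$ is asymptotically linear with influence function

$$(1-\eta\theta)s-\eta\xi,\qquad W/2\le\theta\le C.\tag{6.2}$$

In particular it is asymptotically normal.

We bound the covariance of $s$ and $\xi$. Since $E\xi=0$,

$$E[s\xi]=E[Y\xi]-E\Big[\xi(Y)\int_0^Y\pi\Big]+3B\,E[r\xi].$$

The middle term is at most $C\int\pi(y)e^{-t_0y/2}dy$ in absolute value. This is at most $CB$, because $\lambda\ge1/8$ when $S=1$. The last term is also at most $CB$ in absolute value. Hence $E[s\xi]\ge-2\zeta W-CB$.

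For small $\eta$ we have $(1-\eta\theta)^2\le1-\eta W/2$, and therefore

$$V\le Es^2-\eta W\left(\frac{v_0}2-4\zeta-C\eta\right)+C\eta B.$$

Since $B\le1$ and $4\zeta\le v_0/8$, this shows that $V$ is bounded when $\eta$ is small. By (4.7), for small $\eta$ we also have

$$V\le\nu^2-\tfrac14\eta v_0W.\tag{6.3}$$

At a gamma distribution, $\sigma=EY$ and (6.2) is the influence function of $\log EY$. At every other member of $\mathcal G_1$, $W>0$.

Finally, $q_{G^S}(t)=q_G(t/S)$ and $S\ge t_0$ on $\mathcal G$. Hence $\Delta(G)\le\sup_{t\ge t_0}|q_{G^S}(t)|$, and the last assertion of the theorem follows from (6.3) and Lemma 4(c). □

**Remark 1.** Theorem 3 with $Y=|X|^p$ and $k=1/p$ shows that on a regular family each $p$th power deviation is also dominated by a robust measure. The improvement is strict except at densities proportional to $\exp(-u|x|^p)$. With $k=1$, the theorem applies to the mean as a measure of scale for positive variables, the problem of Section 6 of BL. The exceptional distributions are then the exponential ones.

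**Remark 2.** A small proportion of arbitrarily distant gross errors can be allowed. Let $\mathcal K$ be regular. Let $\mathcal K'$ be a family of symmetric distributions, not necessarily tight, that satisfies (1.2) with numbers $a_{F'}\ge0$. Then there is an $\varepsilon_0>0$ such that Theorem 1 holds for the family of all $(1-\varepsilon)F+\varepsilon F'$ with $F\in\mathcal K$, $F'\in\mathcal K'$ and $\varepsilon\le\varepsilon_0$.

Indeed, tightness was used only twice. The bounds on $R$ and $r$ hold uniformly for $\varepsilon\le1/4$. With $r_0$ so fixed, the argument following (4.9) needs only $\varepsilon_0<[4+4(3r_0+1)^2]^{-1}$. In particular, all Tukey models with $\varepsilon\le\varepsilon_0$ are covered, however large the variance of the contaminant.

## 7. An upper bound for the gain

*Proof of Theorem 2(ii).* We use $Y=X^2$, $k=1/2$ and $b=\beta/2$. Fix a smooth function $h_0\not\equiv0$ supported in $[1,2]$. Let it be nonpositive below $3/2$ and nonnegative above, with $\int h_0y^{k-1}dy=0$. For $0<v\le1$ put

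$$\delta=c_0v^b,\qquad h(y)=\delta h_0(y)e^{vy},$$

where $c_0$ is small enough that $|h|\le1/2$. For $u\ge v$, let $G_u$ have density

$$g_u(y)\propto y^{k-1}e^{-uy}(1+h(y)).\tag{7.1}$$

Our family consists of the laws of $uY$ under $G_u$, for all such $v$ and $u$. Their densities are proportional to $z^{k-1}e^{-z}(1+h(z/u))$. Since $h(z/u)=0$ for $z<v$, we have $|h(z/u)|\le Cz^b$. The family is therefore $k$-regular of order $b$.

Suppose a scale measure $\sigma$ satisfies (1.3) on this family. The stochastic comparisons below show that $\sigma$ is positive and finite at gamma distributions, so we normalize it to equal the mean there. Fix $v$, let $m(u)$ be the mean of $G_u$, and put

$$J(u)=\log\sigma(G_u)-\log m(u).$$

At $u=v$, the density (7.1) is the gamma density with rate $v$ plus $\delta v^kh_0y^{k-1}/\Gamma(k)$. Thus $G_v$ is stochastically larger than that gamma distribution, and $m(v)=k/v+C\delta v^k$. Consequently

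$$J(v)\ge-C\delta v^{k+1}\ge-C'\delta^{1+3/\beta}.\tag{7.2}$$

Next fix $\varepsilon>0$ and let $u$ be large. Consider the ratio of the density of $uY$ to the gamma density with scale $1+\varepsilon$. It is decreasing on $(0,u)$ and less than 1 beyond $u$. The densities cross once, so $uY$ is stochastically the smaller. Since $um(u)\to k$,

$$\limsup_{u\to\infty}J(u)\le0.\tag{7.3}$$

The derivative $\partial_uG_u(y)=E[(m-Y);Y\le y]$ is bounded in absolute value by $Cyg_u(y)$, locally uniformly in $u$. The logarithms of the quantiles of $G_u$ thus have a common local Lipschitz constant in $u$. By equivariance and order preservation, $\log\sigma(G_u)$ is locally Lipschitz as well.

The family (7.1) is exponential, with Fisher information $\operatorname{Var}_uY$. We use Bahadur's (1964) lemma in the form given by van der Vaart (1998, Lemma 8.10). It states that a limit law valid at every $u$ persists under $u+a/\sqrt n$, with the estimand evaluated there, along a subsequence and for almost all $(u,a)$. At almost every $u$, the Neyman–Pearson lemma then gives

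$$|\partial_u\log\sigma(G_u)|\le(V\operatorname{Var}_uY)^{1/2}=e(G_u)^{-1/2}\,\frac{\operatorname{Var}_uY}{m(u)}.$$

Since $m'=-\operatorname{Var}_uY$, (7.2) and (7.3) yield

$$\int_v^\infty\left[1-e(G_u)^{-1/2}\right]\frac{\operatorname{Var}_uY}{m(u)}\,du\le C'\delta^{1+3/\beta}.\tag{7.4}$$

It remains to bound $\Delta$ from below. For fixed $w>0$, as $v\to0$, the logarithm of $kE_wY^2/[(k+1)m(w)^2]$ equals

$$\frac{\delta w^k}{\Gamma(k)}\int h_0y^{k-1}e^{-wy}\left[1-\frac{2wy}k+\frac{(wy)^2}{k(k+1)}\right]dy+o(\delta).$$

The integral is $-w(1+2/k)\int h_0y^kdy+O(w^2)$, and $\int h_0y^kdy>0$. Fix $w$ small enough that it is nonzero.

Weighting $G_u$ by $e^{-tuY}$ produces $G_{u(1+t)}$. Hence for $w/4\le u\le w/2$ and small $v$, the law of $uY$ has $\Delta\ge c\delta$. By (1.3), the integrand in (7.4) is nonnegative everywhere and at least $c\delta^\gamma$ on this interval. Letting $v\to0$ gives $\gamma\ge1+3/\beta$. □

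**Remark 3.** The uniformity in (1.2) cannot be dropped from Theorem 1. In (7.1), take a fixed $h\not\equiv0$ that is smooth, bounded, nondecreasing and zero on $[0,1]$, and let $u$ range over $(0,\infty)$. The corresponding symmetric distributions are nonnormal and form a tight family. Their densities are smooth and bounded away from zero at the center. Each $G_u$ is stochastically larger than the gamma distribution with rate $u$, and $um(u)\to k$ as $u\to0$. So (7.4) holds with $v=0$ and right side zero. If $e\ge1$ throughout this family, then $e=1$ for almost every $u$.

**Remark 4.** For $\beta=2$ and small $c_0$, the symmetric densities used in the proof are log-concave, since the second derivative of $\log(1+h(x^2/u))$ is $O(c_0)$. For the full symmetric log-concave family, the critical exponent in (1.3) therefore lies between $5/2$ and $4$. We have not determined it.

## 8. Estimating the center

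As with the measures treated in Section 7 of BL, the center may be replaced by an estimate.

**Theorem 4.** *Let $\mathcal K$ be regular, and let $F\in\mathcal K$ have a bounded density. Let $\hat\mu=O_P(n^{-1/2})$ be an estimate of its center, for instance the sample median. Then the estimator of the measure constructed above has the same limit law when computed from the $|X_i-\hat\mu|$ as when computed from the $|X_i|$.*

*Proof.* Let $\tilde G$ be the empirical distribution of the $(X_i-\hat\mu)^2$. The expansions in Sections 4 and 6 used only two properties of $\hat G$:

- $\sup|\hat G-G|=O_P(n^{-1/2})$;
- if $\bar G\le18\lambda y^{-3}$ everywhere, then $\sqrt n\int_z^\infty|\hat G-G|\,dy$ is small in probability when $z$ and $n$ are large.

The first holds for $\tilde G$ because the density is bounded. For the second, when $|\hat\mu|\le1$ and $z=x_0^2$ is large,

$$\int_z^\infty|\tilde G-G|\,dy\le C\int_{|x|>x_0-1}|x|\,|\hat F-F|\,dx+C|\hat\mu|\,E[\,|X|;|X|>x_0-1].$$

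This suffices, since in this case $E|\hat F(x)-F(x)|\le Cn^{-1/2}|x|^{-3}$.

The same expansion therefore holds for $\tilde G$. Its linear term is the integral of $G-\tilde G$ against the derivative of (6.2). That derivative is bounded, and it is integrable when (4.4) applies. So it is enough to show that $\sqrt n\int_0^z|\tilde G-\hat G|\,dy\to0$ in probability for each $z$.

By symmetry of $F$ and asymptotic equicontinuity of the empirical process,

$$\tilde G(x^2)-\hat G(x^2)=F(x+\hat\mu)+F(x-\hat\mu)-2F(x)+o_P(n^{-1/2}),$$

uniformly in $x\ge0$. The second difference of $F$ has $L^1$ norm $o(|\hat\mu|)$, because translation of the density is continuous in $L^1$. □
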